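# A Short Proof of Convergence to Shared Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Vadori et al. (2022), which bounds the number of projected gradient steps that a shared policy needs to reach an approximate equilibrium under a transitivity assumption. We give a one-page proof that uses no external lemma. It rests on one observation: the gain of a gradient step is at least the maximum of the quadratic function that defines the step. The printed theorem needs three corrections, and we show by counterexamples that it is false without any one of them. We prove the corrected statement for the whole original range of learning rates, with a better constant. Our bound also counts all the iterates that are not approximate equilibria, instead of only those preceding the first success.

## 1 Introduction

**Context.** Vadori et al. (2022) model an over-the-counter market as a Markov game between liquidity providers (LPs) and liquidity takers (LTs). The LPs train a single policy, conditioned on their private types. The main theoretical result of that work, its theorem 3.9, is a convergence rate for this training when the LTs' policy is fixed. Its structural hypothesis is *extended transitivity*: each profitable deviation from self-play increases a bounded function, which need not even be continuous.

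**Our goal.** We want a proof that is short even when everything it uses is written out. The original proof constructs an invertible modulus for the transitivity assumption. It then imports four results: smoothness of the value function, a projection inequality, a stationarity bound for short steps, and gradient domination. Finally, it selects the shortest step and transfers the stationarity bound from one end of that step to the other.

**Our contributions.** We replace this sequence by a single one-step inequality (proposition 3.1), from which the theorem follows by counting (theorem 3.2). The modulus, the stationarity bound, the shortest step and all second derivatives disappear. Smoothness is replaced by a three-line estimate along the step actually taken, and gradient domination takes one line. When the training distribution has full support, a still shorter argument covers every positive learning rate (corollary 3.3).

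The theorem cannot be proved exactly as printed, because it is false. Its proof uses an unstated Markov property, and a mismatch coefficient different from the one in the statement. Its bound also needs a second term when the discount factor is small. Section 4 describes these corrections and shows that none can be omitted.

**Related work.** Shared equilibria, extended transitivity and the counting of profitable deviations come from Vadori et al. (2020). The analysis in Vadori et al. (2022) follows the single-agent proof of Agarwal et al. (2021). The same route, through smoothness and approximate stationarity, is taken by Xiao (2022), and for potential games by Leonardos et al. (2022) and Barakat et al. (2026). Barakat (2026) studies normalized gradient dynamics in ordinal potential games with a continuously differentiable potential.

The closest alternative is the single-agent analysis of Liu et al. (2025), extended to finite horizons by Hu et al. (2026). It avoids smoothness by bounding the improvement at each state, through a detailed study of the support of the simplex projection. It requires an initial distribution with full support, which theorem 3.2 does not. Remark 3.4 recovers its key estimate in one line, with a better constant.

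Our ingredients are classical, and we reprove each one. The performance difference identity and the mixture with a greedy policy are due to Kakade and Langford (2002). The comparison of visitation measures is that of Pirotta et al. (2013). Testing a quadratic model along a segment is a standard device, found for instance in Nesterov (2013). Inequality (6) is the gradient domination argument of Agarwal et al. (2021). Our contribution is to combine these so that nothing else is needed.

## 2 Supertype-based model

### 2.1 Agent types and shared policy

**Setting.** The LPs have finite sets of states $\mathcal S$, types $\mathcal S^\lambda$ and actions $\mathcal A$. Each LP draws a permanent type $\lambda$ from a distribution determined by its supertype, and then an initial state from $\mu^0_\lambda$. Training may use other initial distributions $\widetilde\mu^0_\lambda$. The LTs are part of the environment. Rewards are bounded in absolute value by $R$, the horizon is infinite, and the discount factor is $\zeta<1$. We write
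$$
\mathcal O:=\mathcal S\times\mathcal S^\lambda,\qquad K:=|\mathcal O|,\qquad H:=\frac1{1-\zeta},\qquad \beta:=2\zeta R|\mathcal A|H^3 .
$$
A policy is a point $x=(x_o)_{o\in\mathcal O}$ of the product of simplices $\mathcal X:=\Delta(\mathcal A)^{\mathcal O}$.

**Payoff.** Choose one LP uniformly at random and call it the focal agent. Let $\rho$ and $\widetilde\rho$ be the laws of its initial state-type pair under $\mu^0$ and $\widetilde\mu^0$. For $\nu\in\{\rho,\widetilde\rho\}$, let $\widehat V_\nu(w,x)$ be its expected discounted reward when it uses $w$ and the other LPs use $x$.

The original proof treats the choice of $w$ as a single-agent Markov decision process (MDP). We make this explicit.

**Assumption 2.1 (Markov property).** *For each $x\in\mathcal X$ there are a kernel $P(\cdot|o,a)$ and a function $r(o,a)\in[-R,R]$ with the following property, for every focal policy and both initial distributions. Given the focal agent's current pair $o$ and action $a$, its next pair has law $P(\cdot|o,a)$ and its reward has mean $r(o,a)$.*

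This holds, for example, in a fully observed Markov game whose types are the agents' indices. With $x$ fixed, let $P_w$ and $r_w$ be the transition matrix and reward vector obtained by averaging over $a\sim w_o$. The visitation measure is the row vector
$$
m^w_\nu:=\sum_{t\ge0}\zeta^t\,\nu P_w^t=\nu(I-\zeta P_w)^{-1}.
$$
It has total mass $H$, it is continuous in $w$, and $\widehat V_\nu(w,x)=m^w_\nu r_w$.

### 2.2 Shared equilibria and extended transitivity

Define the training gain and the equilibrium gap by
$$
\Gamma(y,x):=\widehat V_{\widetilde\rho}(y,x)-\widehat V_{\widetilde\rho}(x,x),\qquad
G(x):=\max_{z\in\mathcal X}\widehat V_\rho(z,x)-\widehat V_\rho(x,x).
$$
A maximizer $z$ is a *best response* to $x$. The policy $x$ is an *$\epsilon$-shared equilibrium* if $G(x)\le\epsilon$. For $D\geq 1$, we say that $x$ has *mismatch at most $D$* if some best response $z$ satisfies $m^z_\rho\le D\,m^x_{\widetilde\rho}$ entrywise.

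**Assumption 2.2 (Extended transitivity).** *There are a bounded function $\Phi:\mathcal X\to\mathbb R$ and, for each $\tau>0$, a number $\delta_\tau>0$ such that $\Gamma(y,x)>\tau$ implies $\Phi(y)-\Phi(x)>\delta_\tau$.*

We write $\operatorname{diam}\Phi:=\sup\Phi-\inf\Phi$. Vadori et al. (2022) express their rate through a strictly increasing function $\varphi$, with $\varphi(0)=0$, such that $\Phi(y)-\Phi(x)\ge\varphi(\Gamma(y,x))$ whenever $\Gamma(y,x)>0$. For any such function we may take $\delta_\tau=\varphi(\tau)$. Our results therefore hold for every $\varphi$, and we never need to construct one.

## 3 Convergence analysis

Projected gradient ascent with learning rate $\alpha$ starts from any $\theta_0\in\mathcal X$ and iterates
$$
\theta_{n+1}=\operatorname{Proj}_{\mathcal X}\big[\theta_n+\alpha\nabla_1\widehat V_{\widetilde\rho}(\theta_n,\theta_n)\big].\tag{1}
$$
Here $\nabla_1$ is the gradient in the first argument and the projection is Euclidean. Only derivatives along $\mathcal X$ matter, since adding a constant to a block does not change its projection onto the simplex.

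**Proposition 3.1 (One step).** *Let assumption 2.1 hold and let $0<\alpha\le2/\beta$. Let $y$ be obtained from $x$ by one step of (1). Then $\Gamma(y,x)>0$ unless $y=x$. If $x$ has mismatch at most $D$, then*
$$
\Gamma(y,x)\ \ge\ \frac{\kappa\,G(x)}{D}-\frac{\kappa^2K}{\alpha}\qquad\text{for all }\kappa\in[0,1].\tag{2}
$$

*Proof.* We work in the MDP determined by $x$. Put $v:=(I-\zeta P_x)^{-1}r_x$ and $Q_o(a):=r(o,a)+\zeta\sum_{o'}P(o'|o,a)v(o')$. Then $|Q_o(a)|\le RH$ and $\langle Q_o,x_o\rangle=v(o)$. For any policy $w$, the vector $r_w-(I-\zeta P_w)v$ has entries $\langle Q_o,w_o-x_o\rangle$. Multiplying it by $m^w_\nu$ gives
$$
\widehat V_\nu(w,x)-\widehat V_\nu(x,x)=\sum_o m^w_\nu(o)\,\langle Q_o,w_o-x_o\rangle.\tag{3}
$$

Write $m:=m^x_{\widetilde\rho}$ and $m':=m^y_{\widetilde\rho}$. By (3) and the continuity of $w\mapsto m^w_{\widetilde\rho}$, the gradient in (1) has blocks $m(o)Q_o$. Completing the square shows that $y$ is the unique maximizer over $\mathcal X$ of
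$$
\psi(w):=\sum_o\Big[m(o)\langle Q_o,w_o-x_o\rangle-\frac{\|w_o-x_o\|_2^2}{2\alpha}\Big].\tag{4}
$$
Each summand is maximized separately and vanishes at $x_o$. Hence $h(o):=\langle Q_o,y_o-x_o\rangle\ge0$ for every $o$. (If $m(o)=0$, then $y_o=x_o$.)

**The gain is at least $\psi(y)$.** Let $d:=\max_o\|y_o-x_o\|_1$, so that $0\le h\le RHd$ and $d^2\le|\mathcal A|\,\|y-x\|_2^2$. The identity
$$
m-m'=\zeta\,m(P_x-P_y)+\zeta\,(m-m')P_y
$$
gives $\|m-m'\|_1\le\zeta Hd+\zeta\|m-m'\|_1$, that is, $\|m-m'\|_1\le\zeta H^2d$. Since $m$ and $m'$ have equal mass, the positive part of $m-m'$ carries half of this norm. Therefore
$$
\langle m-m',h\rangle\le\tfrac12\,\zeta H^2d\cdot RHd\le\frac\beta4\|y-x\|_2^2\le\frac{\|y-x\|_2^2}{2\alpha}.
$$
By (3), $\Gamma(y,x)=\langle m',h\rangle$, and so
$$
\Gamma(y,x)\ \ge\ \langle m,h\rangle-\frac{\|y-x\|_2^2}{2\alpha}\ =\ \psi(y)\ =\ \max_{\mathcal X}\psi.\tag{5}
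$$
If $y\ne x$, then $\psi(y)>\psi(x)=0$, which proves the first claim.

**A test point for $\psi$.** Let $b_o$ be a point mass on an action maximizing $Q_o$, and put $h^*(o):=\langle Q_o,b_o-x_o\rangle\ge0$. Applying (3) to the best response $z$ in the mismatch condition gives
$$
G(x)\le\langle m^z_\rho,h^*\rangle\le D\,\langle m,h^*\rangle.\tag{6}
$$
Two probability vectors are at squared Euclidean distance at most $2$, so
$$
\psi\big(x+\kappa(b-x)\big)\ge\kappa\langle m,h^*\rangle-\frac{\kappa^2K}{\alpha}.
$$
Together with (5) and (6), this proves (2). ∎

**Theorem 3.2.** *Let assumptions 2.1 and 2.2 hold. Let $\epsilon>0$, $D\ge1$ and $0<\alpha\le2/\beta$, and put*
$$
\tau:=\min\Big\{\frac{\alpha\epsilon^2}{4KD^2},\ \frac{\epsilon}{2D}\Big\}.\tag{7}
$$
*There are at most $\operatorname{diam}\Phi/\delta_\tau$ indices $n$ such that $\theta_n$ has mismatch at most $D$ and is not an $\epsilon$-shared equilibrium.*

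*In particular, if $N\ge\operatorname{diam}\Phi/\delta_\tau$ and the iterates $\theta_n$, $n\in[0,N]$, have mismatch at most $D$, then one of them is an $\epsilon$-shared equilibrium. If $\zeta\ge1/(2K+1)$, the second term in (7) may be omitted.*

*Proof.* Each step either stays in place or has positive gain, so $\Phi(\theta_n)$ is nondecreasing. Take $\kappa:=\min\{1,\alpha\epsilon/(2KD)\}$, so that $\kappa K/\alpha\le\epsilon/(2D)$. At each index being counted, (2) gives
$$
\Gamma(\theta_{n+1},\theta_n)>\frac{\kappa\epsilon}{2D}=\tau,
$$
so $\Phi$ increases by more than $\delta_\tau$. This proves the count. The second claim follows because $[0,N]$ contains more than $N$ integers.

For the last claim, we may assume that some policy has gap greater than $\epsilon$. Then $|\mathcal A|\ge2$ and $\epsilon<2RH$, so $\alpha\epsilon\le4RH/\beta\le(1-\zeta)/\zeta\le2K$. The first term in (7) is then the minimum. ∎

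The learning rate was restricted only in order to compare $m'$ with $m$. Under full support we can skip that comparison, because both measures dominate $\widetilde\rho$. The details are in the appendix.

**Corollary 3.3 (Arbitrary learning rates).** *Let assumptions 2.1 and 2.2 hold, and suppose that $c:=\min_{s,\lambda}\widetilde\mu^0_\lambda(s)>0$. Let $\epsilon>0$, let $\alpha>0$ be arbitrary, and define $\tau$ by (7) with $D=H/c$. Then all but at most $\operatorname{diam}\Phi/\delta_\tau$ iterates are $\epsilon$-shared equilibria.*

**Remark 3.4.** Using the test point in a single summand of (4) gives, for every $\alpha>0$ and $\kappa\in[0,1]$,
$$
m(o)h(o)\ \ge\ \kappa\,m(o)h^*(o)-\kappa^2/\alpha.\tag{8}
$$
Suppose $\eta:=\alpha m(o)>0$ and put $u:=\eta h^*(o)$. The choice $\kappa=u/(u+2)$ gives $\eta h(o)\ge u^2(u+1)/(u+2)^2\ge u^2/(u+4)$. This is theorem 3.2 of Liu et al. (2025), with the constant $2+5|\mathcal A|$ replaced by $4$.

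## 4 Comparison with the original statement

**The rate.** Theorem 3.9 of Vadori et al. (2022) takes $0<\alpha<2/\beta$ and $N\ge\operatorname{diam}\Phi/\varphi(\tau_0)$, where
$$
\tau_0=\frac{\alpha\epsilon^2}{4KD^2}\cdot\frac{2-\alpha\beta}{2(1+2\alpha\beta)^2}.\tag{9}
$$
The second factor is less than one. It equals $1/18$ at $\alpha=1/\beta$ and vanishes as $\alpha\to2/\beta$. Theorem 3.2, with $\delta_\tau=\varphi(\tau)$, removes this factor.

**The corrections.** Our statement departs from the printed one in three places.

- **Mismatch.** The printed coefficient $\mathcal D_\epsilon$ is a supremum over $\epsilon$-shared equilibria only, and its visitation measures are averaged over types. The original proof applies it to an iterate that is not yet known to be such an equilibrium. We use the coefficient that this step requires, taken at the iterates and on state-type pairs.
- **Markov property.** Assumption 2.1 is absent from the printed statement, although the proof applies gradient domination for MDPs.
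- **Small discount factors.** The second term of (7) is absent from (9). It can matter only if $\zeta<1/(2K+1)$, and hence never if $\zeta\ge1/3$.

**Proposition 4.1.** *The conclusion of the original theorem can fail in each of the following cases, even when the other corrections are made:*

1. *the mismatch is controlled only at $\epsilon$-shared equilibria;*
2. *the mismatch is controlled at all policies, but only after averaging over types;*
3. *assumption 2.1 is dropped;*
4. *assumption 2.1 is imposed only on each LP separately;*
5. *the bound (9) is used for arbitrarily small $\zeta$.*

The examples are in the appendix. The first four adapt known obstructions: vanishing gradients at unvisited states (Agarwal et al., 2021), and suboptimal stationary policies under partial observation (Müller and Montúfar, 2022; Zhang et al., 2026).

**Remark 4.2.** We do not treat the noisy softmax variants, theorems 3.13 and 3.14 of Vadori et al. (2022), because their hypothesis cannot hold with a positive regularizer and at least two actions. They assume extended transitivity for the payoff $\widehat V_{\widetilde\rho}(y,x)+\ell(y)-\ell(x)$, where $\ell(x)$ is a positive multiple of $\sum_{o,a}\ln x_o(a)$. The function $\ell$ is unbounded below on the interior of $\mathcal X$. So there are arbitrarily long chains of policies along which $\ell$ increases by more than $2RH+1$ at each step. Each step then gains more than $1$, which contradicts the boundedness of $\Phi$.

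## 5 Conclusion

A projected policy gradient step is an improvement at every state-type pair. This sign information makes the quadratic model a lower bound for the gain throughout the range $0<\alpha\le2/\beta$. Evaluating the model at one mixture with the greedy policy, and then counting profitable steps, proves the corrected theorem of Vadori et al. (2022) with an improved rate.

## A Appendix

**Proof of corollary 3.3.** We keep the notation of proposition 3.1. Equations (3), (4) and (8), and the inequality $h\ge0$, hold for every $\alpha>0$.

Let $p$ be the law of the focal agent's type. Types are permanent, so every policy $w$ and both initial laws $\nu$ satisfy
$$
m^w_\nu(s,\lambda)\le Hp(\lambda)\le D\,\widetilde\rho(s,\lambda).\tag{10}
$$
On the support of $\widetilde\rho$, multiply (8) by $\widetilde\rho(o)/m(o)\le1$ and sum. Since $m'\ge\widetilde\rho$, we obtain
$$
\Gamma(y,x)\ge\langle\widetilde\rho,h\rangle\ge\kappa\langle\widetilde\rho,h^*\rangle-\frac{\kappa^2K}\alpha\ge\frac{\kappa\,G(x)}D-\frac{\kappa^2K}\alpha.
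$$
The last step uses (10) and the first inequality in (6).

If $y_o\ne x_o$, then $m(o)h(o)>0$ by (4), and $\widetilde\rho(o)>0$ by (10), so $\Gamma(y,x)>0$. Both conclusions of proposition 3.1 therefore hold for every $x$, and the counting in theorem 3.2 applies. ∎

**Proof of proposition 4.1.** We take $\widetilde\mu^0=\mu^0$ throughout. In cases 1–4 we take $\zeta=1/2$, and the payoff has the form $\widehat V(y,x)=f(y)$. Extended transitivity then holds with $\Phi=f$ and $\varphi(\tau)=\tau$.

**Case 1.** Take one LP with one type, and let its states and actions be $\{0,1\}$. The initial state is $0$. Action $a$ in state $s$ pays $sa$ and leads to state $a$. Let $p$ and $q$ be the probabilities of action $1$ in states $0$ and $1$. Then
$$
m(0)\ge1,\qquad m(1)=\frac{2p}{2+p-q},\qquad f=q\,m(1),\qquad\max f=1.
$$
Every $\frac12$-shared equilibrium has $m(1)\ge f\ge\frac12$. Visitation measures have mass $2$, so $\mathcal D_{1/2}\le4$. However, the gradient vanishes at $p=q=0$. Iterates started there keep gap $1$ forever.

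**Case 2.** Modify case 1 by giving the LP, with probability $\frac12$, a second type. This type earns nothing, and its state is drawn uniformly and never changes. Under every policy, each state now has type-averaged visitation mass at least $\frac12$. All type-averaged ratios are thus at most $4$. A policy with $p=q=0$ is still a fixed point, and its gap is $\frac12$.

**Case 3.** Modify case 1 by letting an LT hold the state, hidden from the LP. The LP has a single state and type, so every mismatch ratio equals $1$. Its policy must have $p=q$, so $f=p^2$. The point $p=0$ is fixed and has gap $1$.

**Case 4.** Take two LPs with independent types. The first has type $A$ or $B$, and the second has type $A$ or $C$, with equal probabilities. Both begin in a state *start*, which pays nothing. An LP of type $A$ whose opponent has another type moves to a state *play*. Any other LP moves to an absorbing state *end*, which pays nothing. In *play*:

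- against type $C$, action $1$ pays $1$ and stays in *play*;
- against type $B$, action $0$ pays $\frac12$ and stays in *play*;
- in either case, the other action pays nothing and leads to *end*.

Each LP separately faces an MDP, because its identity determines its opponent's type in *play*. Every reachable pair is reached by time $1$ with a positive probability that does not depend on the policy. The mismatch is therefore uniformly bounded.

If $p$ is the probability of action $1$ at $(\textit{play},A)$, then
$$
f=\frac1{16}\Big(\frac{2p}{2-p}+\frac{1-p}{1+p}\Big).
$$
Since $f'(0)=-\frac1{16}$, the point $p=0$ is fixed. Its gap is at least $f(1)-f(0)=\frac1{16}$.

**Case 5.** Take two LPs with one state, one type and three actions. Assumption 2.1 holds, and $K=D=1$. Playing $a$ against $a'$ pays $M_{aa'}$, where
$$
M=\begin{pmatrix}1&2&0\\2&5&6\\0&6&36\end{pmatrix}
$$
is the Gram matrix of the vectors $(1,0)$, $(2,1)$, $(0,6)$. Thus $\widehat V(y,x)=H\,y^TMx$.

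The function $\Phi(x):=\frac H2x^TMx$ is convex, so $\Phi(y)-\Phi(x)\ge\Gamma(y,x)$. Extended transitivity holds with $\varphi(\tau)=\tau$ and $\operatorname{diam}\Phi\le18H$.

Take $\epsilon=\frac12$ and $\alpha=1/\beta$, so that $\tau_0=\alpha/288$. As $\zeta\to0$ we have $\alpha\to\infty$ and $H\to1$, so (9) eventually allows $N=1$. Start at the first vertex, $\theta_0=e_1$. Once $\alpha H\ge2$,
$$
\theta_1=\operatorname{Proj}_{\mathcal X}\big[(1+\alpha H,\,2\alpha H,\,0)\big]=e_2.
$$
Both $e_1$ and $e_2$ have gap $H>\epsilon$, so neither is an $\epsilon$-shared equilibrium. ∎
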